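# A Sharp Growth Condition on Neumann Boundary Feedback for Global Stabilization of Theta Schemes for the Viscous Burgers' Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cubic Neumann feedback steers the viscous Burgers' equation to a constant state, and finite difference and finite element $\theta$-schemes inherit this property. This article asks whether the cubic term is needed by the equation or only by the schemes. We consider locally Lipschitz laws that have the sign of their argument, stay away from zero at infinity, and have a sufficient linear gain at the origin. Every such law, even a bounded one, makes the equation globally exponentially stable in $L^\infty$. The schemes need much more. If the same odd law $G$ acts at both ends, the schemes with $\theta\in[\frac12,1]$ are globally asymptotically stable for all small uniform step sizes if and only if $G(s)\ge s^2/3-\beta s$ for some $\beta$ and all $s\ge0$. When this condition fails, they have a spurious steady state on every sufficiently fine mesh, and on every mesh if the target state is zero. With linear or saturated feedback, the semidiscrete schemes also have solutions that blow up in finite time.

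## 1. Introduction

Let $\nu>0$, and let the constant $w_d\ge0$ be a target state for Burgers' equation. Under Neumann feedback, the deviation $w$ from the target satisfies

$$w_t-\nu w_{xx}+(w_d+w)w_x=0,\qquad (x,t)\in(0,1)\times(0,\infty),\tag{1.1}$$

$$\nu w_x(0,t)=G_0(w(0,t)),\qquad \nu w_x(1,t)=-G_1(w(1,t)).\tag{1.2}$$

The usual choice goes back to Krstić [11]. In the form used in [12, 15, 16], it is

$$G_i(s)=(c_i+w_d)s+\frac{2}{9c_i}s^3,\qquad c_i>0.\tag{1.3}$$

The cubic term absorbs the energy that convection carries in through the boundary.

For cubic feedback, Balogh and Krstić [3] proved global asymptotic and semiglobal exponential stability in $H^1$. Linear feedback was studied earlier in [5, 13]. Kundu and Pani [12] analyzed a finite element method for (1.3). Singh and Kundu [15] constructed a difference $\theta$-scheme whose boundary rows reproduce the energy identity exactly, and they treated its finite element counterpart in [16]. These discrete results give sufficient conditions for stability, and they rely on the cubic term.

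Spurious solutions of discrete Burgers' equations also have a long history; see [7] for nonlinear instability and [9] for uniqueness in the steady problem. Aref and Daripa [2] found unbounded solutions of standard schemes on arbitrarily fine grids, and showed that an energy-conserving discretization removes them. For homogeneous Neumann or mixed conditions, false steady states were reported in [1, 4] and linked to finite precision arithmetic. The spurious solutions found below occur in exact arithmetic, for the energy-conserving discretization, and for a closed loop that is globally exponentially stable.

Our question is how much of (1.3) the equation needs, and how much the scheme needs. We call $(G_0,G_1)$ **admissible** if both functions are locally Lipschitz and, for some $c>0$,

$$sG_i(s)\ge c\min\{s^2,|s|\}\quad(s\in\mathbb R,\ i=0,1),\qquad \liminf_{s\to0}\frac{G_0(s)}{s}>\frac{w_d}{2}.\tag{1.4}$$

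This class contains (1.3), its linear part, and the saturation of either at any positive level. Admissibility is assumed throughout. The results on schemes cover the difference scheme of [15] and conforming finite elements of any fixed degree, on uniform meshes.

We prove the following.

- Every admissible feedback makes (1.1)–(1.2) globally exponentially stable in $L^\infty$, with constants independent of the data (Theorem 3.1).
- Suppose $G_0=G_1=G$ is odd. The scheme with $\theta\in[\frac12,1]$ is globally asymptotically stable for all small step sizes if and only if
$$G(s)\ge\frac{s^2}{3}-\beta s\quad\text{for some }\beta\ge0\text{ and all }s\ge0\tag{1.5}$$
(Theorem 5.2). No relation between the step sizes is required. For $\theta>\frac12$ the decay is exponential, uniformly in the step sizes.
- If such a $G$ violates (1.5), the scheme has a nonzero steady state for every time step and every mesh size $h\le h_*(\nu,w_d)$, where $h_*=\infty$ if $w_d=0$. The same holds if $G_0$ is subquadratic and $G_1$ is any odd law, however strong (Theorem 4.1).
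- For linear and saturated laws, the semidiscrete scheme has a solution that blows up in finite time, on every mesh (Theorem 4.2).

We are not aware of an earlier necessary condition on the growth of the feedback for these schemes.

We use the following notation.

- $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(0,1)$. The norms of $H^1(0,1)$ and of its dual $(H^1)^*$ are $\|\cdot\|_1$ and $\|\cdot\|_{-1}$. They satisfy
$$\|v\|_\infty^2\le3\|v\|\,\|v\|_1\le3\|v\|_{-1}^{1/2}\|v\|_1^{3/2}.\tag{1.6}$$
- $C$ is a positive constant independent of the step sizes and of the solution.
- Brouwer's theorem is used in this form: a continuous vector field on a Euclidean ball that points outward on the whole boundary, or inward on the whole boundary, has a zero. For the Brouwer degree, see [6].

Section 2 describes the schemes, and Section 3 treats the continuous problem. Sections 4 and 5 prove the necessity and the sufficiency of (1.5). Section 6 gives examples.

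## 2. Fully Discrete Scheme.

Let $h=1/N$, $x_i=ih$, $k>0$, $t_n=nk$ and $\theta\in[0,1]$. Write
$$\delta_t^+W^n=\frac{W^{n+1}-W^n}{k},\qquad V^n=\theta W^{n+1}+(1-\theta)W^n.$$
For $V=V^n$, put $d_i=(V_{i+1}-V_i)/h$ and
$$q_0=w_d+\tfrac{2V_0+V_1}{3},\qquad q_i=w_d+\tfrac{V_{i-1}+V_i+V_{i+1}}{3},\qquad q_N=w_d+\tfrac{V_{N-1}+2V_N}{3}.$$
With a general feedback, the scheme of [15] reads

$$\begin{cases}\delta_t^+W_0^n-\frac2h\big(\nu d_0-G_0(V_0)\big)+q_0d_0=0,\\[1mm] \delta_t^+W_i^n-\frac\nu h(d_i-d_{i-1})+\frac12q_i(d_i+d_{i-1})=0,\qquad 0<i<N,\\[1mm] \delta_t^+W_N^n+\frac2h\big(\nu d_{N-1}+G_1(V_N)\big)+q_Nd_{N-1}=0.\end{cases}\tag{2.1}$$

For $u\in H^1$ we always write $a=u(0)$ and $b=u(1)$. Set
$$f(s)=\tfrac12s^2+w_ds,\qquad f_0=f-G_0,\qquad f_1=f+G_1,$$
and define

$$\begin{aligned}A(u;v)&=\nu(u',v')+((w_d+u)u',v)+G_0(a)v(0)+G_1(b)v(1)\\&=(\nu u'-f(u),v')-f_0(a)v(0)+f_1(b)v(1).\end{aligned}\tag{2.2}$$

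We study the scheme

$$\langle\delta_t^+W^n,v\rangle+A(V^n;v)=0\qquad\text{for all }v\in S_h\tag{2.3}$$

for $W^n\in S_h$, in two cases.

- **(FD)** $S_h$ consists of the continuous piecewise linear functions, and $\langle\cdot,\cdot\rangle$ is the trapezoidal inner product. Testing with the hat functions gives exactly (2.1).
- **(FE)** $S_h$ consists of the continuous piecewise polynomials of a fixed degree $r\ge1$, and $\langle\cdot,\cdot\rangle=(\cdot,\cdot)$. For $r=1$ this is the scheme of [16].

Let $|v|_h=\langle v,v\rangle^{1/2}$ and $\Lambda_h=\max_{0\ne v\in S_h}\|v'\|^2/\|v\|^2$. For piecewise linear functions, $\Lambda_h=12/h^2$. In case (FD),

$$\langle u,v\rangle=(u,v)+\tfrac{h^2}{6}(u',v').\tag{2.4}$$

Hence $\|v\|^2\le|v|_h^2\le3\|v\|^2$ in both cases.

A *steady state* is a function $u\in S_h$ with $A(u;v)=0$ for all $v\in S_h$. It is a constant solution of (2.3) for every $k$ and $\theta$. We call the scheme *globally asymptotically stable* if every step is solvable and every solution satisfies $\sup_n|W^n|_h\le C|W^0|_h$ and $W^n\to0$. Uniqueness of the steps is not assumed.

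The energy identity is

$$A(u;u)=\nu\|u'\|^2+E_0(a)+E_1(b),\tag{2.5}$$

where
$$E_0(s)=sG_0(s)-\tfrac13s^3-\tfrac{w_d}2s^2,\qquad E_1(s)=sG_1(s)+\tfrac13s^3+\tfrac{w_d}2s^2.$$
By (1.4), there are $c',\eta>0$ such that

$$E_i(s)\ge c's^2\qquad\text{for }|s|\le\eta,\ i=0,1.\tag{2.6}$$

## 3. Exponential Stability of the Continuous Problem.

Section 5 requires a decay estimate for solutions of low regularity. A *weak solution* on $[0,T]$ is a function $w\in L^2(0,T;H^1)\cap C([0,T];(H^1)^*)$ such that $G_i(w(i,\cdot))\in L^1(0,T)$ and
$$\tfrac{d}{dt}(w,v)+A(w;v)=0\qquad\text{in distributions, for all }v\in H^1.$$
A time $t_0$ is *regular* if $w(t_0)\in L^\infty$ and $\tau^{-1}\int_{t_0}^{t_0+\tau}w\,dt\to w(t_0)$ in $L^2$ as $\tau\downarrow0$. Almost every time is regular. So is $t_0=0$ if $w\in C([0,T];L^2)$ and the initial value is bounded.

**Lemma 3.1.** *Let $w$ be a weak solution and $t_0$ a regular time. Let $\psi$ be smooth on $[0,1]\times[t_0,t_1]$, with $w(t_0)\le\psi(t_0)$. Suppose that, almost everywhere where $w>\psi$,*
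$$\psi_t-\nu\psi_{xx}+(w_d+w)\psi_x\ge0,\qquad \nu\psi_x\le G_0(w)\ \text{ at }x=0,\qquad-\nu\psi_x\le G_1(w)\ \text{ at }x=1.$$
*Then $w\le\psi$ on $[t_0,t_1]$. The same holds with all inequalities reversed.*

*Proof.* Let $z=w-\psi$, $T_L(s)=\min\{s_+,L\}$ and $\Theta_L(s)=\int_0^sT_L$. Take the Steklov average $z^\tau$ in the equation for $z$, and test with $T_L(z^\tau)$. These test functions are bounded and converge in $L^2(H^1)$, so we may let $\tau\to0$, also in the terms that are only integrable in time. Dropping the terms whose sign is given, we obtain, for almost every $t$,
$$\int_0^1\Theta_L(z(t))\,dx+\nu\int_{t_0}^t\|(T_Lz)_x\|^2\le\int_{t_0}^t\|w_d+w\|_\infty\|(z_+)_x\|\,\|T_Lz\|.$$
Since $\Theta_L\ge\frac12T_L^2$, it follows that
$$\operatorname*{ess\,sup}_t\|T_Lz\|\le2\int_{t_0}^{t_1}\|w_d+w\|_\infty\|z_x\|,$$
which is finite and independent of $L$. Letting $L\to\infty$ and using Young's inequality gives
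$$\|z_+(t)\|^2\le\frac1{2\nu}\int_{t_0}^t\|w_d+w\|_\infty^2\|z_+\|^2.$$
By Gronwall's inequality, $z_+(t)=0$ for almost every $t$. Continuity in $(H^1)^*$ extends this to every $t$. For the reversed statement, use $-z$. ∎

The next proof uses barriers that are affine in $x$. These are familiar from the Dirichlet problem for Burgers' equation; see, for example, [14].

**Theorem 3.1.** *For admissible feedback there are $C_*,\gamma>0$, depending only on $\nu$, $w_d$ and $c$, such that every weak solution satisfies*
$$\|w(t)\|_\infty\le C_*e^{-\gamma(t-t_0)}\|w(t_0)\|_\infty$$
*for every regular time $t_0$ and all $t\ge t_0$.*

*Proof.* Put $R=\|w(t_0)\|_\infty$, $\mu=c/\nu$, $R_0=\max\{1,2w_d\}$ and $M=R_0+1+\mu$. The constant barriers $\pm R$ give $|w|\le R$.

Suppose first that $R\le M$. Then $|G_i(w)|\ge c|w|/M$. Let $\lambda=(M+w_d+1)/\nu$ and
$$\chi(x)=L_0-\cosh\big(\lambda(x-\tfrac12)\big),\qquad L_0=1+\cosh\tfrac\lambda2+\tfrac{\nu\lambda M}{c}\sinh\tfrac\lambda2.$$
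We have $1\le\chi\le L_0$ and $-\nu\chi''+(w_d+w)\chi'\ge\lambda$. Also $\nu|\chi'|\le c\chi/M$ at both ends. Hence $\pm Re^{-\lambda(t-t_0)/L_0}\chi$ are barriers, which proves the estimate in this case.

Now let $R>M$. Put $\rho(t)=Re^{-\mu(t-t_0)/2}$, and define $t_1$ by $\rho(t_1)=R_0$. For $t_0\le t\le t_1$, consider
$$\psi^+=\rho+\mu x,\qquad\psi^-=-\rho-\mu(1-x).$$
Where $w>\psi^+$, we have $\psi_t^++(w_d+w)\mu\ge-\frac12\mu\rho+\mu\rho\ge0$. Where $w<\psi^-$, we have $\psi_t^-+(w_d+w)\mu\le\mu(w_d-\frac12\rho)\le0$. The boundary inequalities hold because $\nu\mu=c\le|G_i(s)|$ for $|s|\ge1$. Thus
$$\|w(t)\|_\infty\le\rho(t)+\mu\le(1+\mu)\rho(t),\qquad t_0\le t\le t_1.$$
For later times, apply the first case from a regular time $t_2\le t_1$ with $\rho(t_2)\le R_0+1$. ∎

**Remark 3.1.** Convection is essential here. For the heat equation, a bounded feedback changes $\int_0^1w\,dx$ at a bounded rate, so the estimate of Theorem 3.1 is impossible.

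## 4. Spurious Steady States and Blow-up.

### 4.1. Steady States.

Let $S_h^0=S_h\cap H_0^1$. Write $u\in S_h$ as $u=\ell+z$, where $\ell=a(1-x)+bx$ and $z\in S_h^0$. We use $(a,b,z)$ as coordinates. Define $\mathcal R(u)\in S_h^0$ by $(\mathcal R(u),v)=A(u;v)$ for all $v\in S_h^0$, and put
$$\delta=a-b,\qquad\bar f=\int_0^1f(\ell)\,dx=\frac{a^2+ab+b^2}{6}+\frac{w_d(a+b)}2.$$
The mean flux of $u$ is

$$\Phi(u)=\int_0^1(f(u)-\nu u')\,dx=\tfrac12\|u+w_d\|^2-\tfrac12w_d^2+\nu\delta.\tag{4.1}$$

By (2.2), $A(u;1-x)=\Phi(u)-f_0(a)$ and $A(u;x)=f_1(b)-\Phi(u)$. So $u$ is a steady state if and only if

$$\mathcal R(u)=0,\qquad f_0(a)=f_1(b)=\Phi(u).\tag{4.2}$$

Since $z'=u'+\delta$, formula (2.2) also gives

$$(\mathcal R(u),z)=\nu\|u'\|^2-\delta\big(\Phi(u)-\bar f\big).\tag{4.3}$$

This identity is what separates the scheme from the equation. For fixed $a$ and $b$, a level set of $\Phi$ is an $L^2$-sphere. In finite dimensions, $\|u'\|$ is bounded on it, so $\mathcal R$ can point inward on the whole sphere.

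**Lemma 4.1.** *There is $h_*\in(0,\infty]$, depending only on $\nu$ and $w_d$, with the following property. If $h\le h_*$, $\mathcal R(u)=0$, $a\ge0\ge b$ and $\delta>0$, then $\Phi(u)>0$. If $w_d=0$, one can take $h_*=\infty$. In case (FD), one can take $h_*=2\nu/w_d$.*

*Proof.* If $w_d=0$, then (4.3) gives $\Phi(u)\ge\bar f>0$.

In case (FD), $\mathcal R(u)=0$ says that $f(u)-\nu u'$ has the mean value $\Phi(u)$ on every cell. There is a cell with $u_i\ge0\ge u_{i+1}$, not both zero. On it,
$$\Phi(u)=\frac{u_i^2+u_iu_{i+1}+u_{i+1}^2}{6}+\Big(\frac\nu h+\frac{w_d}2\Big)u_i+\Big(\frac\nu h-\frac{w_d}2\Big)|u_{i+1}|>0.$$

In case (FE), $\mathcal R(u)=0$ says that $Pf(u)-\nu u'=\Phi(u)$, where $P$ is the $L^2$-projection onto the discontinuous piecewise polynomials of degree $r-1$. Suppose $\Phi(u)\le0$. Then $\nu\|u'\|^2\le-\delta\bar f$ by (4.3), while $\bar f\ge\delta^2/24-w_d\delta/2$. Since $u$ has a zero, we get
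$$\delta\le12w_d,\qquad\|u\|_\infty^2\le\|u'\|^2\le\frac{w_d\delta^2}{2\nu}.$$
Therefore $\varphi(x)=\exp\big(-\nu^{-1}\int_0^x(w_d+u/2)\big)$ satisfies $1/C\le\varphi\le C$, with $C=C(\nu,w_d)$. Moreover,
$$(f(u)-\nu u',\varphi)=\nu\big(a\varphi(0)-b\varphi(1)\big)\ge\delta/C,\qquad\|f(u)-Pf(u)\|\le h\|f(u)'\|\le Ch\delta.$$
Thus $\Phi(u)\,(1,\varphi)\ge\delta/C-Ch\delta$, which is a contradiction for small $h$. ∎

**Lemma 4.2.** *Let $h\le h_*$, $s>0$ and $\sigma\in\{-s,s\}$, and let $I$ be the open interval between $0$ and $\sigma$. Let $0<F_*<\min\{f_0(s),f_1(\sigma)\}$. Suppose that every $(a,b)\in(0,s)\times I$ with $f_0(a)=f_1(b)=F_*$ satisfies*

$$\delta(F_*-\bar f)>\nu\Lambda_h(2F_*+w_d^2).\tag{4.4}$$

*Then there is a steady state with $(a,b)\in(0,s)\times I$.*

*Proof.* Suppose there is none. For $0<F\le F_*$, define
$$\Omega_F=\{u\in S_h:\ (a,b)\in(0,s)\times I,\ \Phi(u)<F\},$$
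$$H_F(u)=\big(f_0(a)-F,\ f_1(b)-F,\ \mathcal R(u)\big).$$
The sets $\Omega_F$ are open, and they are uniformly bounded by (4.1).

If $(a,b)\in[0,s]\times\bar I$ and $f_0(a)=f_1(b)=F$, then $(a,b)\in(0,s)\times I$, because $f_i(0)=0$. Such a pair also has $\delta>0$. This is clear if $b<0$, and it follows from $f(a)>F>f(b)$ if $b>0$.

In particular, a zero of $H_F$ with $(a,b)\in[0,s]\times\bar I$ and $\Phi(u)\le F$ either lies in $\Omega_F$ or has $\Phi(u)=F$. The second alternative is excluded by (4.2). By homotopy invariance with a varying domain, $\deg(H_F,\Omega_F,0)$ is independent of $F\in(0,F_*]$. We compute it in two ways.

*Small $F$.* Suppose $u_j\in\Omega_{F_j}$ are zeros of $H_{F_j}$, with $F_j\to0$. A subsequence converges to some $u$ with $\mathcal R(u)=0$, $\Phi(u)\le0$ and $a\ge0$. Also $f_1(b)=0$, so $b\le0$. Lemma 4.1 forces $a=b=0$. Hence $A(u_j;u_j)\ge0$ for large $j$, by (2.5) and (2.6). On the other hand, splitting the test function as $u_j=\ell_j+z_j$ gives
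$$A(u_j;u_j)=\delta_j\big(\Phi(u_j)-F_j\big)<0.$$
So $H_F$ has no zero in $\Omega_F$ for small $F$, and the degree is $0$.

*The value $F=F_*$.* Replace the last component of $H_{F_*}$ by $t\mathcal R(u)-(1-t)z$, for $0\le t\le1$. At a zero on $\partial\Omega_{F_*}$, the pair $(a,b)$ would satisfy (4.4), and $\Phi(u)=F_*$. By (4.1),
$$\|u'\|^2\le\Lambda_h\|u+w_d\|^2\le\Lambda_h(2F_*+w_d^2).$$
Then (4.3) and (4.4) give $(\mathcal R(u),z)<0$. In particular $z\neq0$, and $t\mathcal R(u)-(1-t)z$ has a negative inner product with $z$. So there is no such zero, and the degree equals that of
$$\big(f_0(a)-F_*,\ f_1(b)-F_*,\ -z\big).$$

Every zero $u=\ell$ of this map with $(a,b)\in(0,s)\times I$ lies in $\Omega_{F_*}$. Indeed, (4.4) gives $\bar f<F_*$, and then
$$\nu\delta^2\le\nu\Lambda_h\|\ell+w_d\|^2=\nu\Lambda_h(2\bar f+w_d^2)<\delta(F_*-\bar f),$$
so that $\Phi(\ell)=\bar f+\nu\delta<F_*$. By excision, we may replace $\Omega_{F_*}$ by the product of $(0,s)\times I$ with a large ball in $S_h^0$. Each scalar component has opposite signs at the ends of its interval. The degree is therefore $\pm1$, a contradiction. ∎

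**Theorem 4.1.** *Let the feedback be admissible, let $h\le h_*$, and put $\beta_h=\frac12(\nu\Lambda_h+3w_d)$.*

*(i) If, for some $s>0$,*

$$\max\{G_0(s),-G_1(-s)\}<\frac{s^2}{3}-\beta_hs,\tag{4.5}$$

*then the scheme has a steady state with $-s<u(1)<0<u(0)<s$.*

*(ii) If $G_0(s)=o(s^2)$ as $s\to+\infty$ and $G_1$ is odd, then the scheme has a nonzero steady state.*

*Proof.* (i) Apply Lemma 4.2 with $\sigma=-s$ and
$$F_*=\tfrac16s^2+\tfrac12(w_d+\nu\Lambda_h)s.$$
By (4.5), both $f_0(s)$ and $f_1(-s)$ exceed $F_*$, and $s>3\beta_h>w_d$. Let $\rho=(2F_*+w_d^2)^{1/2}$. Since $0<F_*<f(-s)$, we have $w_d<\rho<s$.

Let $-s<b<0<a<s$ and $f_0(a)=f_1(b)=F_*$. Then $f(a)>F_*$ and $f(b)>F_*$. Hence $a+w_d>\rho$ and $b+w_d<-\rho$, so $\delta>2\rho$. Also $\bar f\le s^2/6+w_ds/2$. Therefore
$$\delta(F_*-\bar f)>\nu\Lambda_h\rho s>\nu\Lambda_h\rho^2,$$
which is (4.4).

(ii) If $G_1(s)\le s^2/4$ along a sequence $s\to\infty$, part (i) applies. Otherwise $G_1(s)>s^2/4$ for all large $s$. Take $s$ large, $\sigma=s$ and $F_*=0.45s^2$, so that $f_0(s)$ and $f_1(s)$ exceed $F_*$. If $a,b\in(0,s)$ and $f_0(a)=f_1(b)=F_*$, then
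$$a>0.94s,\qquad b<0.78s,\qquad\bar f<0.4s^2.$$
The left side of (4.4) exceeds $0.008s^3$, while the right side is $O(s^2)$. So Lemma 4.2 applies. ∎

**Remark 4.1.** These steady states do not conflict with convergence for fixed data. In case (FD), suppose a steady state has $\|u+w_d\|_\infty<2\nu/h$. Then $|q_i|<2\nu/h$, and (2.1) shows that $u_0,d_0,\dots,d_{N-1},-u_N$ all have the same sign. This forces $u=0$. The spurious states therefore move to infinity as $h\to0$.

### 4.2. Finite-Time Blow-up.

We first construct a self-similar solution of the leading-order system. Passing from such a solution to the full system is a classical idea; see [10].

**Theorem 4.2.** *Suppose that, for large $s>0$, $G_0(s)$ and $-G_1(-s)$ are polynomials of degree at most two with the same coefficient $\kappa\in[0,\frac13)$ of $s^2$. Then, for every $h$, the semidiscrete scheme*
$$\langle W_t,v\rangle+A(W;v)=0,\qquad v\in S_h,$$
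*has a solution on a bounded interval $[0,T)$ such that $(T-t)W(t)$ has a nonzero limit as $t\uparrow T$.*

*Proof.* Define $Q:S_h\to S_h$ by
$$\langle Q(u),v\rangle=-(uu',v)-\kappa a^2v(0)+\kappa b^2v(1).$$
When the left boundary value is large and positive and the right one is large and negative, the scheme reads $W_t=Q(W)+LW+g$, with $L$ linear and $g\in S_h$ fixed.

Let $Z$ consist of the functions in $S_h^0$ that are odd about $x=\frac12$. For $z\in Z$, put $U=1-2x+z$ and $\lambda=(\frac23-2\kappa)/|U|_h^2>0$. Integration by parts gives
$$\langle\lambda U-Q(U),U\rangle=0,\qquad\langle\lambda U-Q(U),z\rangle=\lambda\langle U,z\rangle+\tfrac13-\|U\|^2.$$
The last expression is negative for large $|z|_h$, since $\lambda\langle U,z\rangle$ stays bounded. By Brouwer's theorem, there is $z$ for which $\lambda U-Q(U)$ is orthogonal to $Z$. It is also orthogonal to $U$ and, by symmetry, to all functions in $S_h$ that are even about $\frac12$. Hence $Q(U)=\lambda U$.

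Set $\varrho=1/W(0,t)$, $Y=\varrho W$ and $d\tau=dt/\varrho$. With $X=Q(Y)+\varrho LY+\varrho^2g$, we obtain
$$Y_\tau=X-X(0)Y,\qquad\varrho_\tau=-X(0)\varrho.$$
This is a polynomial system on $\{Y(0)=1\}\times\mathbb R$, and $(U,0)$ is an equilibrium. The coordinate $\varrho$ is a left eigenvector of the linearization, with eigenvalue $-\lambda<0$. So the stable subspace is not contained in $\{\varrho=0\}$.

By the stable manifold theorem, some orbit with $\varrho>0$ tends to $(U,0)$. Since $U(0)=1$ and $U(1)=-1$, its tail solves the semidiscrete scheme. Along it, $\varrho_t=-X(0)\to-\lambda$. Thus $\varrho$ reaches zero at a finite time $T$, and $(T-t)W(t)\to U/\lambda$. ∎

## 5. Global Stability Analysis.

Until Theorem 5.2, we assume that, for some $\beta\ge0$,

$$\min\{G_0(s),-G_1(-s)\}\ge\frac{s^2}{3}-\beta s\qquad\text{for all }s\ge0.\tag{5.1}$$

This does not make the energy decrease, even at large amplitude (Example 6.2). We therefore shift the energy by a boundary layer, following Hopf's background flow construction [8], and combine this with Theorem 3.1. Put
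$$J_i(s)=|s|\big(|G_i(s)|-s^2\big)_+,\qquad\mathcal D(u)=\|u\|_1^2+J_0(a)+J_1(b).$$

**Lemma 5.1.** *There are positive constants $C_0,C_1,\alpha,\eta_1$ and, for all small $h$, functions $p\in S_h$ with $\|p\|_1\le C$, such that for every $u\in H^1$:*

*(i) $A(u;u)\ge-C_0\|u\|^2$;*

*(ii) $A(u;u)\ge\alpha\|u\|_1^2$ if $\|u\|_{-1}\le\eta_1$;*

*(iii) $A(u;u+p)\ge\alpha\mathcal D(u)-C_1$.*

*Proof.* Let $B=\beta+w_d/2$. By (5.1) and (1.4), $E_i(s)\ge-Bs^2$ on $\mathbb R$. Hence

$$A(u;u)\ge\nu\|u\|_1^2-(\nu+2B)\|u\|_\infty^2.\tag{5.2}$$

Part (i) follows from (1.6) and Young's inequality.

If $\|u\|_\infty\le\eta$, part (ii) follows from (2.5) and (2.6). Otherwise $\|u\|_1>\eta/2$, and (1.6) gives $\|u\|_\infty^2\le3(2\eta_1/\eta)^{1/2}\|u\|_1^2$. For small $\eta_1$, (5.2) then yields (ii).

For (iii), let $K=3(B+3)$, $\varepsilon=\min\{\frac12,\nu/(2K^2)\}$ and $h\le\varepsilon/2$. Choose a node $\xi\in[\varepsilon/2,\varepsilon]$, and put
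$$p(x)=K\Big(1-\frac x\xi\Big)_+-K\Big(1-\frac{1-x}\xi\Big)_+.$$
By (2.2),
$$A(u;p)=KG_0(a)-KG_1(b)+\frac K\xi\int_0^\xi\big(f(u)-f(a)-\nu u'\big)+\frac K\xi\int_{1-\xi}^1\big(f(u)-f(b)-\nu u'\big).$$
On $(0,\xi)$, convexity gives $f(u)-f(a)\ge-(|a|+w_d)\sqrt\varepsilon\,\|u'\|$. So the first integral term is at least $-a^2-\frac\nu4\|u'\|^2-C$. The second is estimated in the same way. Thus
$$A(u;u+p)\ge\tfrac\nu2\|u'\|^2+\big[E_0(a)+KG_0(a)-a^2\big]+\big[E_1(b)-KG_1(b)-b^2\big]-C.$$

We claim that the first bracket is at least $a^2+\frac12J_0(a)-C$.

- For $a\ge0$, add the inequalities $E_0(a)\ge J_0(a)-Ba^2$ and $KG_0(a)\ge(B+3)a^2-K\beta a$.
- For $a\le-2K$, use $(a+K)G_0(a)\ge\frac12J_0(a)$ and $\frac13|a|^3-\frac{w_d}2a^2\ge2a^2-C$.
- For $-2K\le a\le0$, use continuity.

The same argument, applied to $s\mapsto-G_1(-s)$, bounds the second bracket below by $b^2+\frac12J_1(b)-C$. This proves (iii). ∎

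The next lemma transfers the decay of the equation to the scheme. It assumes nothing about $|W^n|_h$. This matters for $\theta=\frac12$, where $W^n$ can contain large oscillations that barely affect $V^n$.

**Lemma 5.2.** *Given $D,\eta_2>0$, there are $T\ge1$ and $h_0,k_0>0$ with the following property. Let $h\le h_0$, $k\le k_0$, $\theta\in[\frac12,1]$ and $m=\lceil T/k\rceil$. If a solution of (2.3) satisfies*
$$\frac1m\sum_{n=0}^{m-1}\mathcal D(V^n)\le D,\qquad\frac1m\sum_{n=m}^{2m-1}\mathcal D(V^n)\le D,$$
*then $\|W^n\|_{-1}\le\eta_2$ for $m\le n\le2m$.*

*Proof.* Choose $T\ge1$ with $C_*\sqrt{6D}\,e^{-\gamma T/2}\le\eta_2/2$. Suppose the claim fails along a sequence of solutions with $h,k\to0$. On $[0,2mk]$, let $W(t)$ be the piecewise linear interpolant of the $W^n$, and let $V(t)=V^n$ on $[t_n,t_{n+1})$. Note that $V^n=W(t_n+\theta k)$.

Define $\Pi:H^1\to S_h$ by $\langle\Pi v,\chi\rangle=(v,\chi)$ for all $\chi\in S_h$. In case (FE) this is the $L^2$-projection. In case (FD), its nodal values are the averages of $v$ against the hat functions. On uniform meshes, both operators satisfy $\|\Pi v\|_1\le C\|v\|_1$ and $\Pi v\to v$ in $H^1$. The scheme gives

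$$(W_t,v)=-A(V;\Pi v),\qquad\|W_t\|_{-1}\le C\Big(\|V\|_1+\|V\|_\infty^2+\sum_{i=0}^1|G_i(V(i,t))|\Big).\tag{5.3}$$

For every $L>0$,

$$|G_i(s)|\le\max_{[-L,L]}|G_i|+s^2+J_i(s)/L.\tag{5.4}$$

Taking $L=1$ shows that $\|W_t\|_{-1}$ is bounded in $L^1$. Since some $V^n$ has $\|V^n\|_1^2\le D$, both $W$ and $V$ are uniformly bounded in $(H^1)^*$. By (1.6), $\|V\|_\infty^2$ is then bounded in $L^{4/3}$. Taking $L$ large in (5.4) shows that $G_i(V(i,\cdot))$ and $\|W_t\|_{-1}$ are uniformly integrable. So the functions $W$ are equicontinuous in $(H^1)^*$.

For $0<\tau<1$, every time lies within $\tau+k$ of a time $t_n+\theta k$ with $\|V^n\|_1^2\le C/\tau$. As $H^1$ embeds compactly in $(H^1)^*$, the values of the functions $W$ form a relatively compact set. By the Arzelà–Ascoli theorem, along a subsequence, $W$ and $V$ converge uniformly on $[0,2T]$ in $(H^1)^*$ to the same limit $w$.

The functions $V$ also converge weakly in $L^2(H^1)$, and hence strongly in $L^2(L^\infty)$ by (1.6). Vitali's theorem gives $G_i(V(i,\cdot))\to G_i(w(i,\cdot))$ in $L^1$. Passing to the limit in (5.3), we find that $w$ is a weak solution on $[0,2T]$.

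Since $\int_0^T\|w\|_1^2\le DT$, there is a regular time $t_0\le T/2$ with $\|w(t_0)\|_1^2\le2D$. Then $\|w(t_0)\|_\infty^2\le6D$, and Theorem 3.1 gives $\|w(t)\|_{-1}\le\eta_2/2$ on $[T,2T]$. By uniform convergence and equicontinuity, $\|W\|_{-1}\le\eta_2$ on $[mk,2mk]$ far enough along the sequence. This is a contradiction. ∎

**Theorem 5.1.** *Let the feedback be admissible and satisfy (5.1). There are $h_0,k_0,C>0$ such that, for $h\le h_0$, $k\le k_0$ and $\theta\in[\frac12,1]$, every step of (2.3) is solvable, and every solution satisfies*
$$|W^n|_h\le C|W^0|_h,\qquad W^n\to0.$$
*If $\theta>\frac12$, then $|W^n|_h\le C_\theta e^{-\gamma_\theta t_n}|W^0|_h$, where $C_\theta,\gamma_\theta>0$ are independent of $h$, $k$ and $W^0$.*

*Proof.* For $q\in\{0,p\}$, testing (2.3) with $V^n+q$ gives

$$|W^{n+1}+q|_h^2-|W^n+q|_h^2+(2\theta-1)|W^{n+1}-W^n|_h^2+2kA(V^n;V^n+q)=0.\tag{5.5}$$

*Step 1: solvability and small data.* Let $k\le\min\{1,1/(2C_0)\}$. A step consists of solving $\langle V-W^n,v\rangle+\theta kA(V;v)=0$ for $V$. By Lemma 5.1(i), the left side with $v=V$ is at least $\frac12|V|_h^2-|W^n|_h|V|_h$. So a solution exists by Brouwer's theorem, and every solution satisfies

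$$|V^n|_h\le2|W^n|_h,\qquad|W^{n+1}|_h^2\le(1+8C_0k)|W^n|_h^2.\tag{5.6}$$

If $|W^0|_h\le\eta_1/2$, then Lemma 5.1(ii), (5.5) and induction show that $|W^n|_h$ is nonincreasing.

*Step 2: arbitrary data.* For $v\in S_h$, the inverse inequality and $\|v\|^2\le\|v\|_{-1}\|v\|_1$ give $h^2\|v'\|\le C\|v\|_{-1}$. Hence $|\langle v,p\rangle|\le C_2\|v\|_{-1}$, using (2.4) in case (FD). Apply Lemma 5.2 with
$$D=\frac{2C_1+1}{\alpha},\qquad\eta_2=\min\Big\{\eta_1,\frac1{4C_2}\Big\}.$$
Divide time into consecutive windows of $m$ steps, each of length $\tau=mk\in[T,T+1]$. Call a window *large* if the average of $\mathcal D(V^n)$ over it exceeds $D$, and *small* otherwise. Call it *quiet* if it is small and follows a small window.

Put $\mathcal E^n=|W^n+p|_h^2$. By (5.5) and Lemma 5.1(iii),
$$\mathcal E^{n+1}\le\mathcal E^n+2k\big(C_1-\alpha\mathcal D(V^n)\big).$$
Thus $\mathcal E^n$ rises by at most $2C_1\tau$ within any window. It falls by at least $(2C_1+2)\tau$ across a large window.

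In a quiet window, Lemma 5.2 gives $\|W^n\|_{-1}\le\eta_2$, and hence $\|V^n\|_{-1}\le\eta_2$. So $|W^n|_h$ is nonincreasing there, by Lemma 5.1(ii). Over any string of consecutive quiet windows, $\mathcal E^n$ therefore rises by at most $4C_2\eta_2\le1$. It follows that $\mathcal E^n$ rises by at most $(2C_1+1)\tau$ during a run of small windows, however long the run is.

At the end of the $j$-th large window we thus have $0\le\mathcal E^n\le\mathcal E^0-j\tau$. So there are at most $\mathcal E^0$ large windows, and

$$\text{at most }2\mathcal E^0+1\text{ windows are not quiet.}\tag{5.7}$$

Moreover, $\mathcal E^n\le\mathcal E^0+(4C_1+1)\tau$ for all $n$. Together with Step 1, this gives $|W^n|_h\le C|W^0|_h$.

By (5.7), all late windows are quiet. Then (5.5) and Lemma 5.1(ii) give $\sum_n\|V^n\|_1^2<\infty$, so $V^n\to0$. Since $\langle W^n,v\rangle=\langle V^n,v\rangle+\theta kA(V^n;v)$ and $S_h$ is finite-dimensional, $W^n\to0$.

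*Step 3: exponential decay.* Let $\theta>\frac12$ and $\mu=\min\{\alpha/3,\theta-\frac12\}$. We have
$$|W^n|_h^2\le6\|V^n\|_1^2+2|W^{n+1}-W^n|_h^2.$$
Hence (5.5) gives $|W^{n+1}|_h^2\le(1-\mu k)|W^n|_h^2$ in quiet windows. At every step, it gives
$$\mathcal E^{n+1}\le\mathcal E^n-\mu k|W^n|_h^2+2C_1k\le(1-\tfrac12\mu k)\mathcal E^n+C_3k.$$
Fix $M\ge4C_3/\mu$ with $M\ge4|p|_h^2$ for all $h\le h_0$. While $\mathcal E^n\ge M$, we have
$$\mathcal E^{n+1}\le(1-\tfrac14\mu k)\mathcal E^n,\qquad\tfrac14\mathcal E^n\le|W^n|_h^2\le\tfrac94\mathcal E^n.$$
Let $n_*$ be the first index with $\mathcal E^{n_*}<M$. These bounds and (5.6) give $|W^n|_h^2\le Ce^{-\mu t_n/4}|W^0|_h^2$ for $n\le n_*$.

Now restart the windows at $n_*$. By (5.7), at most $2M+1$ of them are not quiet, and on those we use (5.6). Therefore
$$|W^n|_h^2\le C_\theta e^{-\mu(t_n-t_{n_*})}|W^{n_*}|_h^2,\qquad n\ge n_*.$$
Combining the two ranges of $n$ proves the estimate. ∎

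We can now state the criterion.

**Theorem 5.2.** *Let $G_0=G_1=G$ be odd and admissible. In each of the cases (FD) and (FE), the following are equivalent.*

*(a) $G(s)\ge s^2/3-\beta s$ for some $\beta\ge0$ and all $s\ge0$.*

*(b) The scheme is globally asymptotically stable for all sufficiently small $h$ and $k$ and all $\theta\in[\frac12,1]$.*

*(c) On at least one mesh with $h\le h_*$, zero is the only steady state.*

*Proof.* Theorem 5.1 shows that (a) implies (b), and (b) clearly implies (c). If (a) fails, then for every $h$ some $s>0$ satisfies (4.5). So (c) fails by Theorem 4.1. ∎

## 6. Examples.

In these examples, $G_0=G_1=G$ is odd and $c>w_d/2$.

**Example 6.1.** Let $G(s)=cs$. The equation is globally exponentially stable. Nevertheless, whenever $hw_d\le2\nu$, the difference scheme (2.1) has a nonzero steady state. Its boundary values can be taken smaller in modulus than any prescribed
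$$s>3c+\tfrac92w_d+18\nu/h^2.$$
For $w_d=0$ and $N=2$, both phenomena of Section 4 are explicit. The grid function $(a,0,-a)$ solves the semidiscrete scheme if
$$a_t=\tfrac43a^2-4(c+2\nu)a.$$
Thus $a=3(c+2\nu)$ is a steady state, and larger values blow up.

**Example 6.2.** Let $G(s)=cs+\kappa|s|^{q-1}s$, with $\kappa>0$ and $q>1$. Condition (1.5) holds exactly when $q>2$, or when $q=2$ and $\kappa\ge\frac13$.

For a borderline law, take $w_d=0$, $\beta>2\nu$ and $G(s)=\max\{cs,\ s^2/3-\beta s\}$ for $s\ge0$. For $u=s(1-2x)$ and large $s$,
$$A(u;u)=(4\nu-2\beta)s^2<0.$$
Energy is thus produced at arbitrarily large amplitudes on every mesh. The scheme with $\theta\ge\frac12$ is still globally asymptotically stable for small $h$ and $k$. On any mesh with $\beta_h<\beta$, it has a spurious steady state.

**Example 6.3.** Let $w_d=0$, fix the mesh and $G$, and let $\nu$ vary. Zero is the only steady state for every $\nu>0$ if and only if $G(s)\ge s^2/3$ for all $s\ge0$. Indeed, this inequality gives $A(u;u)>0$ for $u\ne0$. If it fails at some $s$, then (4.5) holds for small $\nu$.

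For $G(s)=cs+\varepsilon s^3$, the condition is $\varepsilon\ge1/(36c)$. In this sense, the coefficient $2/(9c)$ in (1.3) can be divided by eight, and by no larger factor.

**Concluding Remarks:** Superlinear growth of the feedback is a requirement of these discretizations. The equation is globally exponentially stabilized by every admissible law. With the same odd law at both ends, the schemes are globally stabilized for small step sizes exactly under (1.5). Saturating the actuators therefore preserves global stability of the equation and destroys it for the schemes, however fine the mesh.

Some questions remain open. We have not determined whether the spurious states can attract an open set of data. The thresholds $h_0$ and $k_0$ come from compactness and are not explicit, and no decay rate is claimed for $\theta=\frac12$. For different laws at the two ends, Theorems 4.1 and 5.1 do not cover every case.
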